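# HOW FAR CAN LEARNING-RATE RETUNING REACH? THE ATTAINABLE RADIUS UNDER ANY UPDATE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent with $K$ learning rates applies a polynomial filter to the $p$ eigenvalues of a curvature matrix. Recent work shows that, once $K\ge p$, retuning a schedule with distinct interior steps realizes every sufficiently small spectral correction. We determine how small the correction must be. When steps stay below the reciprocal of the largest eigenvalue, the radius within which all corrections are attainable is at most $135\,\kappa^{1-p}$. Here $\kappa=e^{8G/\pi}\approx10.30$ and $G$ is Catalan's constant. The bound holds for every spectrum, nominal schedule, and budget, and $K=p$ attains it up to an absolute constant. At $K=p$ we compute the best radius exactly for every spectrum. Up to ordering, the unique maximizer is a time-warped cosine schedule. Further updates improve on this radius by at most a factor independent of $K$. It follows that the largest possible number of correction directions of size $r$ is $\min\{K,p,\frac{\pi}{8G}\log\frac1r\}+O(1)$. The main tool is a degree-free inequality for two real-rooted polynomials that cross at prescribed points.

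## 1 INTRODUCTION

A short run of gradient descent regularizes a linear estimator through its spectral filter (Yao et al., 2007). When the task changes, the learning rates can be retuned so that this filter follows the new optimum. Anonymous (2027) describes the filter changes available to first order. For $K$ distinct interior steps and $p$ distinct eigenvalues, they form a space of dimension $\min(K,p)$. For $K\ge p$, retuning therefore matches the best commuting filter under all sufficiently small task changes.

That result does not say how large its neighborhood is. A well-spread schedule might enlarge it, and a budget far above $p$ might enlarge it much more. Derivative estimates at one schedule cannot settle this, because a distant schedule may produce a nearby filter. We therefore ask:

*How large a correction can retuning guarantee, and does a larger update budget help?*

Even on the most favorable spectrum, each additional eigenvalue costs about one decimal digit of radius. No budget changes this rate.

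**Our Contributions.**

1. **A crossing inequality for all budgets.** We bound the distance between two filters in terms of the points where they agree. The bound does not depend on $K$, and the factor contributed by each crossing is optimal.
2. **The most retunable schedule.** At $K=p$ we find the optimal radius and its maximizing schedule for every spectrum and step interval. We then bound what any other budget can add.
3. **A sharp universal rate.** The best radius over all instances and budgets is $\Theta(e^{-8Gp/\pi})$. This gives a finite-radius version of the $\min(K,p)$ law, the fat-shattering dimension of gradient filters up to an additive constant, and a lower bound on retuned risk.

## 2 RELATED WORK

**Attainable filters and schedule design.** The filter family, step constraint, and commuting benchmark come from Anonymous (2027). That analysis fixes $p$ and $K$ and lets the task change vanish. Our bounds are uniform in all three. Long Chebyshev steps accelerate quadratic optimization (Young, 1953), but they violate the step constraint. Cosine annealing was proposed by Loshchilov & Hutter (2017). Learning-theoretic work on step-size tuning studies the capacity of iteration counts over families of objectives (Gupta & Roughgarden, 2017). That capacity can grow quadratically with schedule length (Sharma, 2026). We study the filters themselves, whose capacity at a fixed scale is bounded in $K$.

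**Moment matching.** The residual of a schedule in $[0,1]^K$ is the generating function of a sum of independent Bernoulli variables. For parameters in $[0,1/2]$, Daskalakis & Papadimitriou (2015) show that $n$ matching moments force total variation distance at most $13(n+1)^{1/4}2^{-(n+1)/2}$. For parameters in $[0,1]$, Diakonikolas et al. (2016) give a pair with $n$ matching moments and distance at least $4^{-n}$. Anari et al. (2017) study what matching coefficients imply about the largest root. These results already suggest an effective dimension logarithmic in the accuracy. They concern agreement to high order at one point, whereas retuning requires agreement at arbitrary points of the spectrum. We treat arbitrary points and obtain the exact rate, in a pointwise metric that is weaker than total variation.

**Extremal polynomials.** Three ingredients of our proofs are classical. Weighted Chebyshev polynomials for reciprocal polynomial weights are due to Chebyshev, Markov, and Bernstein (Achieser, 1956; Christiansen et al., 2025). Counting sign changes is standard in moment problems (Karlin & Studden, 1966). Passing to extremal root configurations under symmetric constraints goes back to Hoeffding (1956), Arnold (1986), and Kostov (1989). The case $K=p$ is also related to robust real-rootedness of interval polynomials (Soh & Berger, 1989). Our additional step uses the integrality of root multiplicities to obtain the sharp rate with no dependence on the degree.

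## 3 PRELIMINARIES

**Notations.** The curvature is $S=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^\top$, with $0<\lambda_1<\dots<\lambda_p$. Steps lie in $J=[\underline\alpha,\overline\alpha]$, where $0\le\underline\alpha<\overline\alpha<1/\lambda_p$. These are the conditions of Anonymous (2027), except that we also allow $\underline\alpha=0$. We call $(S,J)$ an *instance* and write $w=\overline\alpha-\underline\alpha$. The Chebyshev polynomial of degree $n$ is $T_n$. We set

$$G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \kappa=e^{8G/\pi}=10.3035\ldots,\qquad N(r)=1+\log_\kappa\frac{135}{r}.$$

Parameterize $J$ by $t(\theta)=\underline\alpha+w\cos^2(\theta/2)$. The geometric mean of a function $g$ on $J$ is

$$M(g)=\exp\left(\frac1\pi\int_0^\pi\log|g(t(\theta))|\,d\theta\right).$$

A real polynomial $g$ that is positive on $J$ has a Fejér–Riesz factor $h_g$. This is the real polynomial of the same degree with $h_g(0)>0$, no zeros in the closed unit disk, and $|h_g(e^{i\theta})|^2=g(t(\theta))$. We use the continuous branch of $\arg h_g(e^{i\theta})$ that vanishes at $\theta=0$ and $\theta=\pi$.

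**Problem Setup.** A schedule $\boldsymbol\alpha\in J^K$ has residual polynomial and filter

$$P_{\boldsymbol\alpha}(x)=\prod_{k=1}^K(1-\alpha_kx),\qquad F_{\boldsymbol\alpha}=I-P_{\boldsymbol\alpha}(S).$$

Let $\mathcal F_K=\{F_{\boldsymbol\alpha}:\boldsymbol\alpha\in J^K\}$, and let $\mathcal C$ be the space of symmetric matrices commuting with $S$. A nominal schedule $\boldsymbol\alpha_0$ gives the nominal filter $F_0$.

**Definition 1 (Retuning radius).** The radius of $\boldsymbol\alpha_0\in J^K$ is

$$\rho(\boldsymbol\alpha_0)=\sup\{r\ge0:\ F_0+X\in\mathcal F_K\text{ for all }X\in\mathcal C\text{ with }\|X\|_{\rm op}\le r\}.$$

The best radius at budget $K$ is $\rho_K=\sup_{\boldsymbol\alpha_0\in J^K}\rho(\boldsymbol\alpha_0)$.

**Statistical interpretation.** Keep the curvature fixed and choose a drift $D\in\mathcal C$ with $\|D\|_{\rm op}\le1$. For $|r|\le2/5$, put $F_r^\star=F_0+rD$. Following Anonymous (2027, Appendix E.2), draw a target $u\sim\mathcal N(0,2I)$. Observe $\frac12F_r^\star u$ plus independent centered Gaussian noise of covariance $I-\frac12(F_r^\star)^2$. A filter $F$ then has excess squared-error risk $\|F-F_r^\star\|_F^2$. The risk of optimal retuning minus the risk of preserving $F_0$ is

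$$\Delta R_r=\min_{F\in\mathcal F_K}\|F-F_0-rD\|_F^2-r^2\|D\|_F^2. \tag{1}$$

It equals the commuting benchmark $-r^2\|D\|_F^2$ for every such drift exactly when $|r|\le\rho(\boldsymbol\alpha_0)$.

## 4 MAIN RESULTS

We begin with the inequality that controls all budgets at once. We then solve the case $K=p$ and derive the universal rate.

### 4.1 Filters That Cross Are Close

**Theorem 4.1 (Crossing inequality).** *Let $\boldsymbol\alpha,\boldsymbol\beta\in J^K$ for any $K$. Let $z_1,\dots,z_n\in[0,1/\overline\alpha)$, with repetitions allowed, and suppose that $x\prod_i(x-z_i)$ divides $P_{\boldsymbol\alpha}(x)-P_{\boldsymbol\beta}(x)$. Then, for $0\le x\le1/\overline\alpha$,*

$$|P_{\boldsymbol\alpha}(x)-P_{\boldsymbol\beta}(x)|\le135\prod_{i=1}^n\frac{w\,|x-z_i|}{\big(\sqrt{1-\underline\alpha z_i}+\sqrt{1-\overline\alpha z_i}\big)^2}. \tag{2}$$

*For every choice of the $z_i$, some pair with $K=n+1$ satisfies (2) with equality when $135$ is replaced by $wx$.*

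**Discussion of Theorem 4.1.** Polynomials of unbounded degree can agree at $n$ points and differ arbitrarily elsewhere. Confining the steps to $J$ removes this freedom. The second assertion shows that no factor in the product can be reduced.

For $J=[0,1]$ we have $P_{\boldsymbol\alpha}(x)=\mathbb E(1-x)^X$, where $X$ is a sum of independent Bernoulli variables with means $\alpha_k$. Take all $z_i=0$ and $x=1$. Any two such sums with the same first $n$ moments then satisfy

$$|\Pr(X=0)-\Pr(Y=0)|\le135\cdot4^{-n},$$

and the value $4^{-n}$ is attained.

### 4.2 The Most Retunable Schedule

The spectrum enters the optimal radius through the polynomial

$$\Lambda(t)=\sum_{i=1}^p\frac1{\lambda_i}\prod_{j\ne i}\frac{1-\lambda_jt}{|\lambda_i-\lambda_j|},$$

which is positive on $J$.

**Theorem 4.2 (Exact radius at $K=p$).** *For every instance,*

$$\rho_p=\frac{2(w/4)^p}{M(\Lambda)}. \tag{3}$$

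*Up to ordering, exactly one schedule in $J^p$ has this radius. Its steps are*

$$\alpha_k=\underline\alpha+\frac w2(1+\cos\theta_k),\qquad p\theta_k-2\arg h_\Lambda(e^{i\theta_k})=\left(k-\tfrac12\right)\pi, \tag{4}$$

*for $k=1,\dots,p$. Each equation has a unique solution $\theta_k\in(0,\pi)$.*

**Discussion of Theorem 4.2.** Without the phase term, (4) is cosine annealing on a half-integer time grid. The spectrum only warps that grid. For fixed $p$, the warp vanishes as $w\lambda_p/(1-\overline\alpha\lambda_p)\to0$ (Appendix C.1).

**Proposition 4.1 (Value of additional updates).** *For every instance and every $K$,*

$$\rho_K\le\frac{135}{w\lambda_1}\,\rho_p.$$

If $\underline\alpha=0$, padding with zero steps also gives $\rho_K\ge\rho_p$ for $K\ge p$. Formula (3) then determines all these radii up to the displayed factor. The dependence on $w\lambda_1$ is necessary. For $p=1$ and $J=[0,1]$, we have $\rho_1=\lambda_1/2$, while $\rho_K\to1/2$.

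### 4.3 The Universal Radius

**Theorem 4.3 (Sharp dependence on dimension).** *For every $p\ge1$,*

$$2\kappa^{-p}<\sup_{S,\,J,\,K}\rho_K\le135\,\kappa^{1-p}. \tag{5}$$

*The lower bound is achieved by an instance with $K=p$ and $\underline\alpha>0$. Moreover, $\sup_{S,J}\rho_p=(4+o(1))\kappa^{-p}$ as $p\to\infty$.*

**Discussion of Theorem 4.3.** The upper bound assumes nothing about eigengaps or about the nominal steps. It gives $\rho_K<1.1\times10^{-7}$ at $p=10$. At $p=19$ it gives $\rho_K<10^{-16}$, which is below the unit roundoff of double precision.

The cap on the steps is essential. Take $\lambda_j=\sin^2(j\pi/2p)$ and the long-step residual $T_p(1-2x)$, which equals $(-1)^j$ at $\lambda_j$. Changing these values by less than one preserves their signs. The interpolating residual therefore still has $p$ positive roots. Thus uncapped positive steps realize every correction of norm below one in this example.

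### 4.4 Finite-Radius Dimension and Risk

Let $d(r)$ be the largest dimension of a subspace $\mathcal T\subseteq\mathcal C$ such that $F_0+X\in\mathcal F_K$ whenever $X\in\mathcal T$ and $\|X\|_{\rm op}\le r$.

**Corollary 4.1 (Number of attainable directions).** *Let $0<r\le1$. Every instance and nominal schedule satisfy*

$$d(r)\le\min\{K,\ p,\ N(r)\}.$$

*For all $K,p,r$, some instance and nominal schedule satisfy*

$$d(r)\ge\min\{K,\ p,\ \lfloor\log_\kappa(2/r)\rfloor\}.$$

*With $p$ omitted, both bounds hold for the fat-shattering dimension at margin $r$ of the class $\{1-P_{\boldsymbol\alpha}:\boldsymbol\alpha\in[0,1]^K\}$ on $(0,1)$.*

The two bounds differ by less than four. Beyond this logarithmic threshold, the risk cost of restricting to schedules grows linearly in $p$.

**Corollary 4.2 (Risk beyond the radius).** *In (1), take $D=U\operatorname{diag}((-1)^i)U^\top$. For every instance, budget, and nominal schedule, and all $0<r\le2/5$ and $0<\eta<1$,*

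$$\max\{\Delta R_r,\Delta R_{-r}\}\ge-pr^2+\frac{(1-\eta)^2}{2}\big(p-N(\eta r)\big)r^2.$$

For $K\ge p$ distinct interior steps, the local theory gives $\Delta R_r=-pr^2$ near zero. When $p/\log(1/r)\to\infty$, at least a fraction $1/2-o(1)$ of this gain is lost on one side, whatever the budget.

### 4.5 Proof Strategy

**Counting steps.** For two schedules, let $\xi(t)$ be the difference between their numbers of steps above $t$. Agreement at $n$ points makes $\xi$ orthogonal to $n$ rational functions, so a nonzero $\xi$ has at least $n$ sign changes. For an extremal pair, it has exactly $n$.

**Removing the budget.** Because $\xi$ is integer valued, each sign change uses two steps of one schedule. These pairs supply the decay needed for the sharp rate. The remaining steps can enlarge $\|\xi\|_1$ only linearly in their sum, while they damp the residuals exponentially. This balance removes $K$ (Appendix B).

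**From crossings to radii.** An attainable cube contains two corners whose difference alternates in sign along the spectrum. Their residuals cross $p-1$ times. Applying (2) and taking geometric means gives Proposition 4.1 and Theorem 4.3 (Appendices C and D).

## 5 A WORKED EXAMPLE

We ran no experiments, but (3) can be evaluated directly. Before random jitter, the $p=K=3$ study of Anonymous (2027) uses eigenvalues $(0.18,0.45,0.72)$ and $J=[0.1,1.2]$. Here

$$\Lambda(t)\approx78.11-78.02\,t+17.07\,t^2,\qquad M(\Lambda)\approx29.9,\qquad \rho_3\approx1.4\times10^{-3}.$$

In Table 2 of that paper, the maximum coefficient error for this case jumps from $7.72\times10^{-6}$ to $4.60\times10^{-4}$ between $|r|=0.025$ and $|r|=0.05$. The corresponding curvature perturbations have Frobenius norms $10^{-3}$ and $2\times10^{-3}$. The jump thus occurs at the scale of $\rho_3$. This is only a consistency check, since that study moves the curvature and uses random drifts.

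## 6 DISCUSSION AND CONCLUSION

For capped learning rates, the rank $\min(K,p)$ describes retuning only at exponentially small scales. At correction size $r$, at most $0.43\log(1/r)+O(1)$ directions are fully available. A warped cosine schedule of about that length already attains this number on a suitable spectrum.

The radius is a worst-case quantity, and particular drifts can be followed much farther. We have not optimized the constant $135$ or determined the leading constant in (5) for unrestricted budgets. The rate for step caps above $1/\lambda_p$ also remains to be found.

## A NORMALIZATION AND CLASSICAL FACTS

All statements are invariant under multiplying the steps by a positive constant and dividing the spectral variable by it. We therefore take $\overline\alpha=1$ throughout the appendix.

For real $y$ and $b>0$, Jensen's formula gives

$$\frac1\pi\int_0^\pi\log|y+b\cos\varphi|\,d\varphi=\begin{cases}\log(b/2),&|y|\le b,\\ \log\big((|y|+\sqrt{y^2-b^2})/2\big),&|y|>b.\end{cases} \tag{A.1}$$

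Consequently, for $\alpha\in J$ and $0\le z<1$,

$$M(t-\alpha)=\frac w4,\qquad M(1-zt)=\frac14\big(\sqrt{1-\underline\alpha z}+\sqrt{1-z}\big)^2. \tag{A.2}$$

The next lemma is the classical Chebyshev–Markov–Bernstein construction. We include its short proof.

**Lemma A.1.** *Let $n\ge1$, and let $g$ be a real polynomial of degree at most $n$ that is positive on $J$. Put $b=2(w/4)^n/M(g)$ and*

$$C(t(\theta))=b\,g(t(\theta))\cos\big(n\theta-2\arg h_g(e^{i\theta})\big).$$

*Then $C$ is a polynomial of degree $n$ with leading coefficient at least one. If $\deg g<n$, the following also hold.*

1. *$C$ is monic and equals $\pm bg$ with alternating signs at $n+1$ points of $J$.*
2. *$C+e$ has all its roots in $J$ whenever $e$ is a real polynomial with $\deg e<n$ and $|e|\le bg$ on $J$.*

*Proof.* Write $h_g(\zeta)=\sum_{j=0}^n h_j\zeta^j$. The mean value property gives $h_0^2=M(g)$. The function $C/b=\operatorname{Re}\{e^{-in\theta}h_g(e^{i\theta})^2\}$ is a cosine polynomial with top term $(h_0^2+h_n^2)\cos n\theta$. As a polynomial in $t$, $\cos n\theta$ has leading coefficient $\frac12(4/w)^n$. Hence $C$ has leading coefficient $1+h_n^2/h_0^2$.

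The phase runs continuously from $0$ to $n\pi$, which gives the alternation points. If $|e|<bg$, then $C+e$ alternates in sign at these points and has $n$ roots in $J$. Monic polynomials of degree $n$ with all roots in $J$ form a compact set. The case $|e|\le bg$ follows by taking limits. □

## B PROOF OF THE CROSSING INEQUALITY

Residuals lie in $[0,1]$ on $[0,1]$, so (2) is immediate for $n=0$. Let $n\ge1$ and define

$$\Pi(z)=\prod_{i=1}^n(z-z_i),\qquad \chi(t)=\prod_{i=1}^n(1-z_it),\qquad c=\frac{(w/4)^n}{M(\chi)}.$$

By (A.2), the right side of (2) equals $135\,c\,|\Pi(x)|$. By continuity, we may fix $x\in(0,1)$ different from every $z_i$. Then $\chi(1/x)\ne0$.

### B.1 Crossings as orthogonality

For $t\in[0,1]$, put $n_{\boldsymbol\alpha}(t)=\#\{k:\alpha_k>t\}$ and $\xi=n_{\boldsymbol\alpha}-n_{\boldsymbol\beta}$. The function $\xi$ is integer valued and vanishes outside $J$. Integrals in $t$ are over $[0,1]$ unless stated otherwise. For $z\notin[1,\infty)$,

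$$P_{\boldsymbol\beta}(z)=P_{\boldsymbol\alpha}(z)e^{f(z)},\qquad f(z)=\int\frac{z\,\xi(t)}{1-tz}\,dt.$$

On $[0,1)$, the functions $P_{\boldsymbol\beta}-P_{\boldsymbol\alpha}$ and $f$ have the same zeros with the same multiplicities. Divisibility by $z\Pi(z)$ therefore means that $\xi$ annihilates $t^j/(1-z_it)^{j+1}$ for every $j$ below the multiplicity of $z_i$.

These $n$ functions are linearly independent, and each has the form $\phi/\chi$ with $\deg\phi<n$. The hypothesis is thus equivalent to

$$\int\frac{\xi(t)\phi(t)}{\chi(t)}\,dt=0\qquad\text{for all polynomials }\phi\text{ with }\deg\phi<n. \tag{B.1}$$

Writing $H_\phi(t)=\int_0^t\phi/\chi$, this says that $\sum_kH_\phi(\alpha_k)=\sum_kH_\phi(\beta_k)$.

The schedules in $J^K$ sharing these sums form a compact set. Replace $\boldsymbol\alpha$ by a maximizer of the residual at $x$ over this set, and $\boldsymbol\beta$ by a minimizer. This preserves (B.1) and cannot decrease the left side of (2). We may assume that $\xi$ is not identically zero.

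### B.2 An extremal pair has exactly $n$ sign changes

Call an interval $[u,v]$, possibly a single point, a *switch* if $\xi=0$ on $(u,v)$ and $\xi(u-)\xi(v+)<0$. Switches are pairwise disjoint and lie in the interior of $J$. There is one for each sign change of $\xi$.

The function $\xi$ decreases only at steps of $\boldsymbol\alpha$. If $\xi(u-)>0$, then $u$ and $v$ are therefore the values of two different coordinates of $\boldsymbol\alpha$. This includes the case $u=v$, where the jump has size at least two. We call this an $\boldsymbol\alpha$-switch. If $\xi(u-)<0$, the endpoints are two coordinates of $\boldsymbol\beta$, and we call it a $\boldsymbol\beta$-switch. The two types alternate along $J$.

**Lemma B.1.** *The extremal pair has exactly $n$ switches.*

*Proof.* With fewer than $n$ switches, the polynomial having one root in each switch would contradict (B.1). It remains to prove the upper bound. Consider $\boldsymbol\alpha$ with $\varepsilon=1$, or $\boldsymbol\beta$ with $\varepsilon=-1$, and let $k$ be the number of switches of its type. We claim that

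$$2k\le n+1,\qquad\text{with equality only if }\varepsilon\chi(1/x)>0. \tag{B.2}$$

Equality cannot hold for both schedules. Adding the two inequalities then gives at most $n$ switches. To prove (B.2), assume $k\ge1$.

**Step 1: optimality conditions.** Write the two steps at each of the $k$ switches as $\mu\pm\sqrt\sigma$, with $\sigma\ge0$, and freeze all other steps. The box constraints on these pairs are inactive. For analytic $H$, the function $H(\mu+\sqrt\sigma)+H(\mu-\sqrt\sigma)$ extends analytically across $\sigma=0$. Its $\sigma$-derivative there is $H''(\mu)$.

The schedule maximizes $\varepsilon$ times the log residual at $x$, subject to fixed sums of the functions $H_\phi$. We apply the Fritz John conditions, which need no constraint qualification (Mangasarian & Fromovitz, 1967). They give $c_0\ge0$ and a real polynomial $\phi$ with $\deg\phi<n$, not both zero, with the following property. For

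$$H(t)=\varepsilon c_0\log(1-tx)+H_\phi(t),$$

each pair sum has zero $\mu$-derivative. Its $\sigma$-derivative is zero if $\sigma>0$ and nonpositive if $\sigma=0$. Thus $H'(u)=H'(v)=0$ at each of the $k$ switches, and $H''(u)\le0$ when $u=v$.

Now $H'=R/((1-tx)\chi)$, where

$$R(t)=(1-tx)\phi(t)-\varepsilon c_0x\chi(t),\qquad R(1/x)=-\varepsilon c_0x\chi(1/x).$$

The polynomial $R$ has degree at most $n$. It is nonzero, since $R=0$ would force $c_0=0$ and then $\phi=0$. The denominator of $H'$ is positive on $J$.

**Step 2: counting roots.** At each of the $k$ switches, either $(t-u)(t-v)$ divides $R$, or $u=v$ is a simple root with $R'(u)<0$. Let $k_2$ and $k_1$ count these two cases. Divide $R$ by the $k_2$ quadratic factors to obtain $R_1$.

Each quadratic factor is positive outside its own switch. Hence $R_1$ has negative derivative at all $k_1$ simple roots, and it has another root between any two consecutive ones. If $k_1=0$, then $n\ge2k$. Otherwise,

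$$n\ge2k_2+(2k_1-1)=2k-1.$$

In the case of equality, all roots of $R_1$ have been counted. Then $R_1$ is negative to the right of the last one. Since $1/x>1$, we obtain $R(1/x)<0$, which forces $\varepsilon\chi(1/x)>0$. This proves (B.2). □

### B.3 A bound independent of the budget

Denote the switches by $[u_j,v_j]$, and put

$$q(t)=\prod_{j=1}^n(t-u_j),\qquad \widetilde q(z)=\prod_{j=1}^n(1-u_jz).$$

Take a nonreal $a$ with $\operatorname{Re}a>1/2$, and set

$$z=1/a,\qquad \delta=\operatorname{dist}(a,[0,1]),\qquad \nu=\frac{\operatorname{Re}a-1/2}{|a|^2}.$$

**Step 1: bound the log ratio.** The product $\xi q$ has constant sign. Let $C$ be given by Lemma A.1 with $g=\chi$, so that $|C|\le2c\chi$ on $J$. By (B.1), the integral of $\xi/\chi$ against a polynomial of degree $n$ depends only on its leading coefficient. Therefore

$$\int\frac{|\xi q|}{\chi}=\left|\int\frac{\xi q}{\chi}\right|\le\left|\int\frac{\xi C}{\chi}\right|\le2c\|\xi\|_1.$$

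Apply (B.1) to $\phi(t)=\{q(t)\chi(a)-q(a)\chi(t)\}/(a-t)$. Since $\chi(a)/q(a)=\Pi(z)/\widetilde q(z)$, this gives

$$f(z)=\frac{\Pi(z)}{\widetilde q(z)}\int\frac{\xi(t)q(t)}{\chi(t)(a-t)}\,dt,\qquad |f(z)|\le\frac{|\Pi(z)|}{|\widetilde q(z)|}\cdot\frac{2c\|\xi\|_1}{\delta}. \tag{B.3}$$

**Step 2: cancel the denominator.** Remove the switch pairs from the two schedules. Call the remaining lists $\boldsymbol\alpha',\boldsymbol\beta'$ and their sums $\tau_\alpha,\tau_\beta$. Put $\tau=\tau_\alpha+\tau_\beta$. Because the switch types alternate, the removed pairs contribute at most two to $|\xi|$ at any point. Thus

$$\|\xi\|_1\le2+\tau. \tag{B.4}$$

We also have

$$\frac{P_{\boldsymbol\alpha}(z)}{\widetilde q(z)}=P_{\boldsymbol\alpha'}(z)\,\frac{\prod_{\boldsymbol\alpha\text{-switches}}(1-v_jz)}{\prod_{\boldsymbol\beta\text{-switches}}(1-u_jz)}.$$

The points in the numerator and denominator interlace. The last fraction therefore equals $\exp(\pm\int_E dt/(a-t))$ for some union of intervals $E\subseteq[0,1]$.

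As $t$ runs through $[0,1]$, the distance $|a-t|$ decreases from $|a|$ to $\delta$. It may then increase to $|a-1|\le|a|$. Since $\operatorname{Re}(a-t)^{-1}=-\frac{d}{dt}\log|a-t|$, the positive and negative parts of this function each have integral at most $\log(|a|/\delta)$. The fraction consequently has modulus at most $|a|/\delta$.

For $t\in[0,1]$,

$$|1-tz|^2=1-\frac{t(2\operatorname{Re}a-t)}{|a|^2}\le e^{-2\nu t}.$$

Applying this to the remaining steps, and arguing in the same way for $\boldsymbol\beta$, gives

$$\left|\frac{P_{\boldsymbol\alpha}(z)}{\widetilde q(z)}\right|\le\frac{|a|}{\delta}e^{-\nu\tau_\alpha},\qquad \left|\frac{P_{\boldsymbol\beta}(z)}{\widetilde q(z)}\right|\le\frac{|a|}{\delta}e^{-\nu\tau_\beta}. \tag{B.5}$$

**Step 3: balance growth against damping.** The identity $e^f-1=f\int_0^1e^{sf}ds$ implies

$$|P_{\boldsymbol\beta}-P_{\boldsymbol\alpha}|\le|f|\int_0^1|P_{\boldsymbol\alpha}|^{1-s}|P_{\boldsymbol\beta}|^s\,ds.$$

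Let $L=\int_0^1e^{-\nu((1-s)\tau_\alpha+s\tau_\beta)}ds$. This is a convex function of $(\tau_\alpha,\tau_\beta)$, with equal values at $(\tau,0)$ and $(0,\tau)$. Hence $L\le\int_0^1e^{-\nu\tau s}ds$, so $L\le1$ and $\tau L\le1/\nu$.

Define the polynomial $\Psi=(P_{\boldsymbol\beta}-P_{\boldsymbol\alpha})/\Pi$. Combining (B.3)–(B.5), we obtain

$$|\Psi(z)|\le\frac{2c|a|}{\delta^2}(2+\tau)L\le\frac{2c|a|}{\delta^2}\left(2+\frac1\nu\right). \tag{B.6}$$

**Step 4: apply the maximum principle.** Consider the rays $a=\frac23+ye^{\pm i\varphi}$, where $y>0$ and $\cos\varphi=1/4$. On these rays,

$$\delta^2\ge\tfrac{15}{16}y^2,\qquad \tfrac23\le|a|\le\tfrac23+y=4\left(\operatorname{Re}a-\tfrac12\right).$$

It follows that $2+1/\nu\le7|a|$. Since $|1-2z/3|=y/|a|$, (B.6) yields

$$|(1-2z/3)^2\Psi(z)|\le14\cdot\tfrac{16}{15}\,c<15c.$$

Under $z=1/a$, the rays become two circular arcs joining $0$ and $3/2$. They bound a lens containing $(0,3/2)$. The maximum modulus principle extends the last bound to this lens. Hence

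$$|\Psi(x)|\le\frac{15c}{(1-2x/3)^2}\le135c,$$

which proves (2).

### B.4 Sharpness

Apply Lemma A.1 with degree $n+1$ and $g=\chi$, so that $b=wc/2$. The monic polynomials $C\pm b\chi$ have all their roots in $J$. Use these roots as two schedules. Their residuals differ by

$$2b\,x^{n+1}\chi(1/x)=wx\,c\,\Pi(x).$$

This completes the proof of Theorem 4.1. □

## C THE RADIUS OF A FIXED INSTANCE

Define

$$\ell_i(t)=\frac1{\lambda_i}\prod_{j\ne i}\frac{1-\lambda_jt}{\lambda_i-\lambda_j}.$$

These polynomials satisfy $\lambda_j^p\ell_i(1/\lambda_j)=\mathbf 1\{i=j\}$. Every polynomial $e$ of degree below $p$ therefore obeys

$$e(t)=\sum_i\lambda_i^p\,e(1/\lambda_i)\,\ell_i(t). \tag{C.1}$$

On $J$, the sign of $\ell_i$ is $(-1)^{p-i}$. Thus $\Lambda=\sum_i(-1)^{p-i}\ell_i$, and $\Lambda=\sum_i|\ell_i|$ on $J$.

### C.1 Proof of Theorem 4.2

A commuting filter with residual eigenvalues $y_i$ determines a unique monic polynomial $Q$ of degree $p$ through $\lambda_i^pQ(1/\lambda_i)=y_i$. The filter belongs to $\mathcal F_p$ exactly when all roots of $Q$ lie in $J$. Changing each $y_i$ by $\epsilon_i$ adds $\sum_i\epsilon_i\ell_i$ to $Q$.

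**Attainment.** Take $C$ and $b$ from Lemma A.1 with $n=p$ and $g=\Lambda$. If all $|\epsilon_i|\le b$, then $|\sum_i\epsilon_i\ell_i|\le b\Lambda$ on $J$. The roots of $C$ therefore form a schedule of radius at least $b$.

Each equation in (4) has a solution by continuity, and every solution gives a root of $C$. Since $C$ has only $p$ roots, the solutions are unique.

**Optimality.** Suppose that a schedule with monic polynomial $Q$ has radius $r>0$. For every $\varphi$, the polynomial $Q+r\cos\varphi\,\Lambda$ has all its roots in $J$. By (A.2), its geometric mean is $(w/4)^p$. Average the logarithm over $\varphi\in[0,\pi]$. The integrand is bounded above, so we may exchange the integrals and apply (A.1):

$$p\log\frac w4=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\log\big|Q(t(\theta))+r\cos\varphi\,\Lambda(t(\theta))\big|\,d\varphi\,d\theta\ \ge\ \log\frac{rM(\Lambda)}2.$$

Thus $r\le b$, which proves (3).

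**Uniqueness.** If $r=b$, equality and (A.1) force $|Q|\le b\Lambda$ on $J$. Then $C-Q$ has degree below $p$ and weakly alternates in sign at $p+1$ points. Its divided difference of order $p$ at these points is zero and is a sum of terms of one sign. Every term vanishes, so $Q=C$. □

**The cosine limit.** Since $\lambda_i^p\Lambda(1/\lambda_i)=(-1)^{p-i}$, the roots of $\Lambda$ are $1/z_i$ with $z_i\in(\lambda_i,\lambda_{i+1})$. Hence $h_\Lambda(\zeta)=h_\Lambda(0)\prod_i(1-b_i\zeta)$, where

$$0<b_i=\frac{wz_i}{(\sqrt{1-\underline\alpha z_i}+\sqrt{1-z_i})^2}\le\frac{w\lambda_p}{4(1-\lambda_p)}.$$

For fixed $p$, the phase term in (4) tends uniformly to zero with this bound.

### C.2 Proof of Proposition 4.1

Suppose that a schedule in $J^K$ has radius $r>0$. Two opposite corners of its attainable cube give schedules whose residuals differ by $2r(-1)^{p-j}$ at $\lambda_j$. Choose a crossing $z_i\in(\lambda_i,\lambda_{i+1})$ for each $i<p$, and define $\Pi,\chi,c$ as in Appendix B.

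Theorem 4.1 gives $(-1)^{p-j}\Pi(\lambda_j)\ge2r/(135c)$. By (C.1), on $J$,

$$\chi=\sum_j\lambda_j\Pi(\lambda_j)\ell_j\ge\frac{2r\lambda_1}{135c}\Lambda.$$

Take geometric means and use $cM(\chi)=(w/4)^{p-1}$. This gives

$$r\le\frac{135(w/4)^{p-1}}{2\lambda_1M(\Lambda)}=\frac{135}{w\lambda_1}\rho_p.\qquad\square$$

## D THE UNIVERSAL RATE AND ITS CONSEQUENCES

Every normalized step interval lies in $[0,1]$. In this section, $M$ refers to $J=[0,1]$. Put $\Gamma(t)=(1+\sqrt{1-t})^2/t$, so that

$$T_n(2/t-1)=\tfrac12\big(\Gamma(t)^n+\Gamma(t)^{-n}\big).$$

At $t=\cos^2(\theta/2)$ we have $\Gamma(t)=\cot^2((\pi-\theta)/4)$. Therefore

$$\log M(\Gamma)=\frac8\pi\int_0^{\pi/4}\log\cot u\,du=\frac{8G}\pi=\log\kappa. \tag{D.1}$$

### D.1 An alternation bound

**Lemma D.1.** *Let $\boldsymbol\alpha,\boldsymbol\beta\in[0,1]^K$. Suppose that $P_{\boldsymbol\alpha}-P_{\boldsymbol\beta}$ has alternating signs and modulus at least $2r>0$ at points $0<x_1<\dots<x_d<1$. Then $d\le K$ and $r\le135\kappa^{1-d}$, that is, $d\le N(r)$.*

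*Proof.* Choose a crossing in each of the $n=d-1$ gaps. The difference also vanishes at zero and is a nonzero polynomial of degree at most $K$. Thus $d\le K$.

Define $\Pi,\chi,c$ from these crossings, and put $V=135c\,\Pi/(2r)$. Theorem 4.1 gives $(-1)^{d-j}V(x_j)\ge1$. For $x\ge1$, the Lagrange basis polynomial $L_j$ for the nodes $x_1,\dots,x_d$ has sign $(-1)^{d-j}$. Hence

$$V(x)\ge\sum_j|L_j(x)|\ge\sum_jT_n(2x_j-1)L_j(x)=T_n(2x-1).$$

Substitute $x=1/t$ and take geometric means. Since $M(\Pi(1/t))=4^nM(\chi)=1/c$, (D.1) gives $135/(2r)\ge\kappa^n/2$. □

### D.2 Proof of Theorem 4.3

The upper bound follows by applying Lemma D.1 to the two corners used in Appendix C.2.

For the lower bound, set $\gamma=\cos(\pi/2p)$ and

$$A(x)=T_p((1+\gamma)x-\gamma),\qquad \lambda_{p-j}=\frac{\gamma+\cos(j\pi/p)}{1+\gamma}\quad(0\le j<p).$$

These nodes lie in $(0,1]$, with $A(\lambda_i)=(-1)^{p-i}$. Also $A(0)=0$, so $t^pA(1/t)$ has degree below $p$. By (C.1), it equals $\Lambda(t)$. The right side of (3) is therefore

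$$\rho^\ast=\frac{2}{M(A(1/t))}.$$

For $0<t<1$ we have $1\le A(1/t)\le T_p(2/t-1)<\Gamma(t)^p$. Thus $\rho^\ast>2\kappa^{-p}$.

This spectrum has $\lambda_p=1$ and lies on the boundary of the admissible instances. However, $\Lambda$ is positive on all of $[0,1]$, so (3) is continuous there in the eigenvalues and in $\underline\alpha$. Shrinking the spectrum slightly and taking a small $\underline\alpha>0$ gives instances whose radii approach $\rho^\ast$. This proves (5).

For any other spectrum, (C.1) and the bound $|A|\le1$ on $[0,1]$ give $\Lambda(t)\ge t^pA(1/t)$. Narrowing $J$ cannot increase $\rho_p$. Hence $\sup_{S,J}\rho_p=\rho^\ast$.

Finally, write $A(1/t)=\cosh(p\,\psi_p(t))$ with $\psi_p\ge0$. Concavity of $u\mapsto\operatorname{arccosh}(1+u)$ gives

$$\tfrac{1+\gamma}2\log\Gamma\le\psi_p\le\log\Gamma.$$

Since $1-\gamma=O(p^{-2})$, the mean of $p\psi_p$ over $\theta$ is $p\log\kappa+O(1/p)$. The mean of $\log(1+e^{-2p\psi_p})$ tends to zero by dominated convergence. Thus $M(A(1/t))=(\frac12+o(1))\kappa^p$ and $\rho^\ast=(4+o(1))\kappa^{-p}$. □

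### D.3 Proof of Corollary 4.1

We use the following theorem of Chalendar et al. (2009). Every $d$-dimensional subspace of $\mathbb R^p$ contains a vector $y$ with $\|y\|_\infty=1$ and $y_{i_j}=(-1)^j$ for some indices $i_1<\dots<i_d$.

Identify $\mathcal C$ with $\mathbb R^p$ through the eigenbasis of $S$, and apply this theorem to $\mathcal T$. The filters $F_0\pm rU\operatorname{diag}(y)U^\top$ are both attainable. Lemma D.1 gives $d\le\min\{K,N(r)\}$, and clearly $d\le p$.

For the lower bound, let $d=\min\{K,p,\lfloor\log_\kappa(2/r)\rfloor\}$ and assume $d\ge1$. Theorem 4.3 provides $d$ eigenvalues and a $d$-step schedule of radius greater than $r$. Take $J=[0,1]$, pad the schedule with zero steps, and add $p-d$ further distinct eigenvalues in $(0,1)$.

Let $\mathcal T=\{S\phi(S):\deg\phi<d\}$, which has dimension $d$. Suppose $X\in\mathcal T$ and $\|X\|_{\rm op}\le r$. Some $d$-step filter agrees with $F_0+X$ at the original $d$ eigenvalues. Both are polynomials in $S$ of degree at most $d$ with zero constant term, so they agree identically. Hence $d(r)\ge d$.

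A set is shattered at margin $r$ if, for some fixed thresholds, every pattern of values at least $r$ above or below them is realized. The two alternating patterns satisfy the hypothesis of Lemma D.1, which gives the upper bound on the fat-shattering dimension. The attainable cube above gives the lower bound. □

### D.4 Proof of Corollary 4.2

Let $F^\pm$ attain the minimum in (1) at $\pm r$. Let $y_i$ be the eigenvalue of $F^+-F^-$ in direction $i$. Then

$$\Delta R_r+\Delta R_{-r}+2pr^2\ge\frac12\sum_i\big(y_i-2r(-1)^i\big)^2.$$

Call $i$ bad if $(-1)^iy_i<2\eta r$, and let $m$ be the number of bad indices. Each contributes at least $2(1-\eta)^2r^2$ to the right side.

Deleting one entry from a sign sequence reduces its number of runs by at most two. The other indices therefore contain a subsequence of alternating parity and length at least $p-2m$. Lemma D.1 gives $p-2m\le N(\eta r)$. Consequently,

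$$\Delta R_r+\Delta R_{-r}\ge-2pr^2+(1-\eta)^2\big(p-N(\eta r)\big)r^2.$$

The larger of the two terms on the left is at least half of this bound. □
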